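# Minimax-Optimal and Variance-Adaptive Perturbed-History Exploration in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kveton et al. (2019) showed that perturbed-history exploration has $\tilde O(d\sqrt n)$ regret in a linear bandit with $d$ features, $K$ arms, and $n$ rounds. We propose a variant, CorePHE, that perturbs an $O(d)$-point summary of its history. Its regret is $O(\sqrt{dh_*n})$, where $h_*=\min\{d,\log(eK/d)\}$, and we prove a matching lower bound for all $K\ge d\ge2$ and $n\ge dh_*$. The same algorithm has regret $O(\sigma\sqrt{dh_*n}+dh_*\log^5n)$, where $\sigma^2$ is unknown and is at most both the largest reward variance and $\mu_1(1-\mu_1)$, with $\mu_1$ the optimal mean. CorePHE accesses the arms only by asking for the best arms under a linear model, and does so $\tilde O(d)$ times in total.

## 1 INTRODUCTION

In a *stochastic linear bandit* (Dani et al., 2008; Abbasi-Yadkori et al., 2011), an agent repeatedly chooses among $K$ *arms* with known feature vectors and observes a noisy *reward* whose mean is linear in the features. In advertising, for instance, an arm is a page layout and its reward is a click. There may be too many layouts to list, even though the best one under a given linear model is easy to find. Clicks are also rare, so the rewards have low variance.

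*Perturbed-history exploration (PHE)* suits the first of these properties. The algorithm LinPHE of Kveton et al. (2019) fits a linear model to rewards mixed with random *pseudo-rewards* and acts greedily. Its regret bound is $\tilde O(d\sqrt n)$, where $\tilde O$ also hides $\sqrt{\log K}$. This is a factor of $\sqrt d$ above the optimal rate, does not improve when the variance is low, and needs one optimization over the arms per round. Gopalan (2027) recently obtained $O(d\sqrt n)$ regret by randomized exploration. That bound is optimal for exponentially many arms, but retains the factor $\sqrt d$ for polynomially many, and also uses one optimization per round.

In this work, pseudo-rewards serve as a *test* of a small set of arms, the *core*. The agent perturbs the fitted rewards of the core and looks at the greedy arms. If one of them is poorly predicted by the core, it joins the core. If this rarely happens, we show that real rewards collected on the core predict every arm well enough, including arms that the agent has never seen.

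Our contributions are as follows. First, we propose CorePHE and bound its regret by $O(\sqrt{dh_*n})$, with no further logarithms and no dependence on the norms of features or parameters. Second, we show that its leading term scales with the unknown variance of near-optimal arms, again with no further logarithms. Third, we show that it needs only $\tilde O(d)$ optimizations overall. Finally, we prove lower bounds on the regret and on the number of optimizations. To our knowledge, the variance-adaptive bound was not known for any algorithm, and the minimax rate had not been attained with $\tilde O(d)$ optimizations.

## 2 SETTING

We write $[K]=\{1,\dots,K\}$, $(z)_+=\max\{z,0\}$, and $\|x\|_G=\sqrt{x^\top Gx}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

Arm $i\in[K]$ has features $x_i\in\mathbb R^d$. Each pull of arm $i$ yields an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_i=x_i^\top\theta_*$ and variance $\sigma_i^2$. Neither $\theta_*$ nor the variances are known. Arm $1$ is optimal and $\Delta_i=\mu_1-\mu_i$. If $I_t$ is the arm pulled in round $t$, the *expected $n$-round regret* is
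$$R(n)=\mathbb E\Big[\sum_{t=1}^n\Delta_{I_t}\Big].$$
The horizon $n\ge2$ is known. We assume that the features span $\mathbb R^d$, so $K\ge d$. Otherwise one can work in their span, which only lowers our bounds.

The agent accesses the arms through an *oracle*. The call $\mathrm{Top}_j(\theta)$ returns the $\min\{j,K\}$ arms with the highest $x_i^\top\theta$, together with their features, under a fixed tie-breaking rule. Thus $\mathrm{Top}_1$ is the greedy step of LinPHE.

## 3 PERTURBED-HISTORY EXPLORATION ON A CORE

CorePHE takes a *list size* $k\le d$, which is a power of two. Its other constants are in Table 1.

| Constant | Value |
|---|---|
| $h$ | $\min\{d,\log(eK/k)\}$ |
| $L$ | smallest power of two that is at least $c_0\log n$ |
| $M$ | $\lceil\log_2(n/d)\rceil$ |
| $\gamma$ | $1/100$ |

*Table 1: Constants of CorePHE. Here $c_0$ is a sufficiently large absolute constant.*

The algorithm first builds a basis $S_0=\{i_1,\dots,i_d\}$. For $j=1,\dots,d$, it takes any $u_j\ne0$ orthogonal to $x_{i_1},\dots,x_{i_{j-1}}$ and finds $i_j\in\arg\max_i|x_i^\top u_j|$ with two oracle calls.

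It then runs in stages. The state consists of an accuracy $\varepsilon$, a model $\hat\theta$, an estimate $\tau$ of $\mu_1$, and a *leader* arm $b$. The state at the start of a stage defines
$$w_i=1+\frac{(\tau-x_i^\top\hat\theta)_+}{\varepsilon},\qquad \phi_i=\max\Big\{\sqrt{w_i},\frac{w_i}{L}\Big\},\qquad s_i=\min\Big\{1,\frac{\varepsilon\phi_i}{6\sqrt h}\Big\}.\tag{1}$$
These values stay fixed during the stage. The *tolerance* $s_i$ is larger for arms that look worse. For a core $S\subseteq[K]$ and targets $(y_j)_{j\in S}$, the weighted least-squares fit is
$$\mathrm{fit}_S(y)=G^{-1}\sum_{j\in S}s_j^{-2}x_jy_j,\qquad G=\sum_{j\in S}s_j^{-2}x_jx_j^\top .$$
Arm $i$ is *covered* by $S$ if $\|x_i\|_{G^{-1}}\le s_i$.

**Algorithm 1: CorePHE**

1. Set $\varepsilon=1$, $\hat\theta=0$, $\tau=0$, and $b=i_1$.
2. For stages $m=1,\dots,M$:
   - $S\gets\mathrm{Plan}$.
   - $y_j\gets\mathrm{Measure}(j)$ for all $j\in S$, and $\hat\theta^+\gets\mathrm{fit}_S(y)$.
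   - $A\gets\mathrm{Top}_k(\hat\theta^+)$ and $b^+\gets\mathrm{Knockout}(A)$.
   - $\tau^+\gets\max\{\mathrm{Measure}(b^+),\ \min_{i\in A}x_i^\top\hat\theta^+\}$.
   - $(\varepsilon,\hat\theta,\tau,b)\gets(\varepsilon/2,\hat\theta^+,\tau^+,b^+)$.
3. Pull $b$ in all remaining rounds.

There is one *budget rule*: if a call $\mathrm{Measure}(i)$ is about to exceed $4+n/(dw_i)$ pulls, the algorithm abandons the stage and goes to line 3. The run ends after $n$ pulls in any case. By the choice of $\tau^+$, every stage starts with
$$|\{i:x_i^\top\hat\theta>\tau\}|\le k-1.\tag{2}$$

**Plan.** Start from $S=S_0$ and repeat the following *trial*. Draw fresh i.i.d. $g_j\sim\mathcal N(0,1)$ for $j\in S$. For each *perturbation scale* $a\in\{1,2,4,\dots,L\}$, call $\mathrm{Top}_{2k-1}(\tilde\theta_a)$ with
$$\tilde\theta_a=\mathrm{fit}_S\big((x_j^\top\hat\theta+a\,s_jg_j)_{j\in S}\big).$$
The trial is a *hit* if some returned arm is uncovered. After a hit, add one such arm to $S$. If now $|S|=4d$, remove the arm with the smallest $\|x_j\|_{G^{-1}}/s_j$ under the updated $G$. Return $S$ after $L$ consecutive trials without a hit.

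**Measure$(i)$.** Let $P=\lceil\min\{L/s_i,\,s_i^{-2}\}\rceil$. Collect $P$ pairs of rewards from arm $i$, and let $\hat v$ be the average squared difference within the pairs. Then collect $N=P+\lceil\hat v/s_i^2\rceil$ new rewards and return their average.

**Knockout$(A)$.** At levels $r=1,\dots,\log_2k$, pair the remaining arms. The score of arm $i$ is the average of $r^4$ new calls $\mathrm{Measure}(i)$, minus $\gamma\varepsilon w_i$. The arm with the higher score in each pair advances. Return the last remaining arm.

For $k=1$ the knockout is empty, and every oracle call is a plain greedy step.

### 3.1 Informal Justification

A classical optimal design covers all arms. Checking this means maximizing a convex quadratic over the arms, which the oracle does not do. We therefore allow uncovered arms.

Suppose that pseudo-rewards often move the prediction of an uncovered arm by much more than $\varepsilon\phi_i$. At a suitable scale $a$, that arm then overtakes almost all covered arms and causes a hit. So when hits are rare, the predictions of all uncovered arms are simultaneously insensitive to pseudo-rewards. Measure makes the real noise no worse than a constant multiple of the pseudo-rewards, so the same holds for real noise.

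The list size reduces $\log K$ to $\log(K/k)$. We tolerate about $k$ badly estimated arms and use the knockout to find a good leader despite them.

### 3.2 Efficient Implementation

The quantities in (1) are computed only for arms returned by the oracle. With rank-one updates of $G^{-1}$ and of the values $\|x_j\|^2_{G^{-1}}$, a trial takes $\tilde O(d^2)$ operations. By Lemma 3 there are $\tilde O(d)$ trials. The total work outside the oracle is therefore $O(n)+\tilde O(d^3)$.

## 4 ANALYSIS

Section 4.1 sets up the analysis. Section 4.2 bounds the regret of CorePHE, and Section 4.3 gives lower bounds.

### 4.1 Notation

If $n\le d$, no stage is run and our upper bounds are trivial. We therefore assume $n>d$. Stage $m\le M$ has $\varepsilon_m=2^{1-m}\ge d/n$, so $1\le1/s_i\le6n$. Also $M\le L$ and $\varepsilon_{M+1}\le d/n$.

The *ideal run* executes all $M$ stages, ignoring the horizon and the budget rule. We couple it with the actual run so that they agree until the latter ends or goes to line 3. All lemmas concern the ideal run.

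For $u\in\mathbb R^K$, let $u^2$ be the entrywise square, and define the norm
$$\|u\|_*=|u_1|+\max_{|V|=k}\Big(\frac1k\sum_{i\in V}u_i^2\Big)^{1/2}.$$
We describe the error of a state by
$$\rho_i=\frac{(|x_i^\top\hat\theta-\mu_i|-\Delta_i/2)_+}{\varepsilon},\qquad T=\frac{|\tau-\mu_1|}{\varepsilon},\qquad Q=1+T+\|\rho\|_*+\frac{\Delta_b}{\varepsilon}.$$
Let $Q_m$ be the value of $Q$ after $m-1$ stages. The identity $\tau-x_i^\top\hat\theta=(\tau-\mu_1)+\Delta_i+(\mu_i-x_i^\top\hat\theta)$ and $w_i\ge1$ give
$$w_i\le1+T+\rho_i+\frac{3\Delta_i}{2\varepsilon},\qquad \Delta_i\le2\varepsilon w_i(1+T+\rho_i).\tag{3}$$

### 4.2 Expected $n$-Round Regret of CorePHE

**Theorem 1.** *CorePHE makes $O(d\log^3n\log\log n)$ oracle calls, and*
$$R(n)\le C\sqrt{dhn}.$$
*Moreover, for all $\sigma\ge0$ and $\kappa\ge1$ such that $\sigma_i^2\le\sigma^2+\kappa\Delta_i$ for every arm $i$,*
$$R(n)\le C\big(\sigma\sqrt{dhn}+\kappa\,dh\log^5n\big).$$

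Let $h_*=\min\{d,\log(eK/d)\}$. We have $h\le2h_*$ if $k$ is the largest power of two not exceeding $d$. When $K\ge d^2$, this already holds for $k=1$. So longer lists are needed only when the arms are few enough to enumerate.

The algorithm knows neither $\sigma$ nor $\kappa$, so the following choices are valid simultaneously:

- $\sigma^2=\max_i\sigma_i^2$ and $\kappa=1$.
- $\sigma^2=\mu_1(1-\mu_1)$ and $\kappa=1$, since $\sigma_i^2\le\mu_i(1-\mu_i)\le\mu_1(1-\mu_1)+\Delta_i$. For Bernoulli rewards, this is the variance of the optimal arm.
- $\sigma^2=\max\{\sigma_i^2:\Delta_i\le\Delta\}$ and $\kappa=1/\Delta$, for any $\Delta\in(0,1]$.

The proof uses four lemmas, whose proofs are in Appendix A. The first says that Measure imitates a Gaussian observation, at a cost that adapts to the variance.

**Lemma 2 (Measurement).** *Condition on everything before a call $\mathrm{Measure}(i)$. There are a random variable $\eta$ and an event $E$, both determined by the rewards of the call and an independent coin, such that:*

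*(a) $\mathbb E\,\Phi(\eta)\le\mathbb E\,\Phi(16g)$ for every convex $\Phi$, where $g\sim\mathcal N(0,1)$.*

*(b) $\mathbb P(E)\ge1-3e^{-L}$. On $E$, the call returns $\mu_i+s_i\eta$ and makes at most $4+4\min\{s_i^{-2},\ \sigma_i^2s_i^{-2}+L/s_i\}$ pulls.*

Calls whose arms are fixed in advance have independent variables $\eta$. By replacing one coordinate at a time, (a) extends to convex functions of all of them.

We call a core *good* if a trial on it is a hit with probability at most $1/8$.

**Lemma 3 (Planning).** *Throughout Plan, $G$ is invertible and $|S|\le4d$. There are at most $CdL$ hits. Given the past, the returned core is good with probability at least $1-CdLe^{-L/8}$.*

The next lemma is the central step. Let $(\eta_j)_{j\in S}$ belong to the measurements of the core, and put
$$F_i=\frac{x_i^\top\mathrm{fit}_S\big((s_j\eta_j)_{j\in S}\big)}{\varepsilon\phi_i},\qquad i\in[K].$$

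**Lemma 4 (Certificate).** *Given the past and a good core, $\mathbb E\|F^2\|_*\le C$ and $\mathbb P(\max_i|F_i|>\gamma L/4)\le e^{-L}$.*

The last lemma shows that errors do not accumulate across stages. Because it bounds $Q_m$ by a constant in expectation, the leading term of the regret has no factor of $\log n$.

**Lemma 5 (Contraction).** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-1/n$ such that $\mathbb E[Q_m\mathbb 1_{\mathcal G}]\le C$ for all $m\le M+1$. On $\mathcal G$, the event $E$ of every call occurs, and $1+T+\rho_i\le CL^2$ for all arms in all stages.*

**Proof of Theorem 1.** By Lemma 3, a stage has at most $CdL^2$ trials, each with $1+\log_2L$ oracle calls. This gives the call count.

We next bound the regret on $\mathcal G$. Consider a call $\mathrm{Measure}(i)$ in stage $m$. If $s_i=1$, it makes at most $4$ pulls. Otherwise (1) gives
$$w_i/s_i^2\le36h/\varepsilon_m^2,\qquad w_i/s_i\le6\sqrt h\,L/\varepsilon_m .$$
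By (3) and Lemma 5, $\sigma_i^2\le\sigma^2+C\kappa L^2\varepsilon_mw_i$. So by Lemma 2, the ideal call makes at most $4+B_m/w_i$ pulls, where
$$B_m=Ch\min\Big\{\frac1{\varepsilon_m^2},\ \frac{\sigma^2}{\varepsilon_m^2}+\frac{\kappa L^4}{\varepsilon_m}\Big\}.$$
By the budget rule and (3), the regret of the actual call is at most
$$4+2\varepsilon_m\min\{B_m,n/d\}\,(1+T+\rho_i).$$

For any set $V$ of arms,
$$\sum_{i\in V}(1+T+\rho_i)\le\max\{|V|,\sqrt{k|V|}\}\,Q_m .$$
For $|V|\le k$ this follows from Cauchy–Schwarz. For $|V|>k$ it holds because the average of $\rho_i$ over $V$ is at most the average of the $k$ largest entries of $\rho$.

The core has at most $4d$ arms. Level $r$ of the knockout makes $r^4$ calls on each of $k2^{1-r}$ arms, and there is one final call. Since $\sum_rr^42^{-r/2}<\infty$ and $k\le d$, the regret of stage $m$ is at most
$$Cd+C\varepsilon_m\min\{dB_m,n\}\,Q_m .$$

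Stage $m$ can be abandoned only if $dB_m>n$. In that case, line 3 costs at most $n\Delta_b\le\varepsilon_m\min\{dB_m,n\}Q_m$. If line 3 is reached after stage $M$, it costs at most $n\varepsilon_{M+1}Q_{M+1}\le dQ_{M+1}$.

Outside $\mathcal G$ the regret is at most $n$. Taking expectations and using Lemma 5,
$$R(n)\le CdM+C\sum_{m=1}^M\varepsilon_m\min\{dB_m,n\}.$$
For any $z\ge0$, summing two geometric series gives $\sum_m\min\{z/\varepsilon_m,n\varepsilon_m\}\le4\sqrt{zn}$. The first claim follows from $z=dh$ and $dM\le C\sqrt{dn}$. The second follows from $z=\sigma^2dh$, since the remaining terms total at most $C\kappa dhL^4M\le C\kappa dh\log^5n$. ∎

### 4.3 Lower Bounds

**Theorem 6.** *Let $K\ge d\ge2$, $n\ge dh_*$, and $\sigma\in(0,1/2]$. For every algorithm, there is a problem with at most $K$ arms, features in $\mathbb R^d$, and rewards in $\{0,2\sigma\}$, on which $R(n)\ge c\,\sigma\sqrt{dh_*n}$.*

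The proof is in Appendix A.5. All variances in this problem are at most $\sigma^2$. Hence the first bound in Theorem 1 and the leading term of the second are optimal up to absolute constants.

For $k=1$, the number of oracle calls is optimal up to logarithms. Consider an agent that pulls only arms returned by $\mathrm{Top}_1$ and makes at most $d/2$ calls. Let the features be the standard basis. When all rewards are $0$, some arm is returned with probability at most $1/2$. Changing the reward of that arm to $1$ does not affect the run before the arm is returned. So the regret on the changed problem is at least $n/2$.

## 5 RELATED WORK

Our starting point is the bound of Kveton et al. (2019), whose analysis follows that of Thompson sampling by Agrawal and Goyal (2013). Gaussian pseudo-rewards appear in Kveton et al. (2020). Abeille et al. (2025) avoid inflating the perturbation on smooth and strongly convex arm sets.

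The closest randomized method is that of Gopalan (2027). It freezes the model within a stage and compares reward noise with Gaussian noise in convex order, and we use both devices. It makes $n$ oracle calls and takes the noise level as an input. Unlike CorePHE, it needs neither the horizon nor independent noise.

The worst-case upper bound is known for methods with full access to the arms. Wang (2026) obtains $O(d\sqrt n)$ by elimination with optimal designs. The contextual bound of Ito (2024), with a single context, gives $O(\sqrt{dn\log(eK/d)})$ by maintaining a distribution over all arms. Ito also gives a lower bound for the contextual problem. We are not aware of an earlier matching lower bound for a fixed arm set and every $K$. Ito et al. (2019) use $\mathrm{poly}(d,\log n)$ oracle calls in total, but their regret has a suboptimal dependence on $d$.

For unknown variances, Zhao et al. (2023) obtain $\tilde O(d(\sum_t\sigma_{I_t}^2)^{1/2}+d)$, even with changing arm sets. The closest result to our second bound is by Ezer et al. (2026). In a parameter-noise model, they combine variance estimates with optimal designs and obtain a leading term of $\tilde O(\max_i\sigma_i\sqrt{dn\log K})$. Our leading term has no hidden logarithms, replaces $\log K$ by $h_*$, and discounts the variances of suboptimal arms. It also requires only oracle access.

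Several components of CorePHE have earlier sources. Designs weighted by estimated gaps and computed through an oracle appear in Wagenmaker et al. (2021), who use Gaussian widths, and in Zhu et al. (2022). The initial basis follows Kumar and Yıldırım (2005), and the core update is a determinant exchange in the style of Fedorov (1972). Measure is two-stage sampling (Stein, 1945). The knockout adapts the halving schemes of Even-Dar et al. (2006) and Falahatgar et al. (2017).

## 6 CONCLUSIONS

Using pseudo-rewards to test a small core makes perturbed-history exploration minimax optimal for every number of arms. It also makes it adaptive to unknown variances, and reduces the number of optimizations from $n$ to $\tilde O(d)$.

Several questions remain. First, our guarantees concern CorePHE, and we do not claim them for LinPHE itself. Second, we have not optimized the constants or the additive term in Theorem 1, and we have not evaluated the algorithm empirically. Finally, CorePHE pulls the same arm repeatedly, so changing arm sets would require a different approach.

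## A PROOFS

The constants $C$ in A.1–A.4 do not depend on $c_0$. Inequalities that need $L$ to be large hold by the choice of $c_0$.

### A.1 Proof of Lemma 2

Write $s=s_i$, and let $D$ be the returned value minus $\mu_i$, divided by $s$. Given the $P$ pairs, $D$ has mean zero. Also $|D|\le1/s\le6n$.

Suppose first that $s\le1/L$, so $P\ge L/s$. The squared differences lie in $[0,1]$ and have mean $2\sigma_i^2$, so their variance is at most $2\sigma_i^2$. Let $t=\sigma_i^2+Ls$ and $E_0=\{|\hat v-2\sigma_i^2|\le t\}$. By Bernstein's inequality, $E_0$ fails with probability at most $2e^{-Pt/5}\le2e^{-L^2/5}$. On $E_0$,
$$N\ge L/s+\hat v/s^2\ge\max\{L/s,\ \sigma_i^2/s^2\}.$$
Bernstein's inequality, conditionally on pairs in $E_0$, then gives
$$\mathbb P(|D|>u\mid\text{pairs})\le2\exp\Big(-\frac{u^2}{2+2u/(3L)}\Big)\le2e^{-u^2/3},\qquad0\le u\le L.$$
If $s>1/L$, let $E_0$ be the sure event. Then $N\ge s^{-2}$, and the final bound above follows from Hoeffding's inequality.

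In both cases, $\hat v\le\min\{1,3\sigma_i^2+Ls\}$ on $E_0$. The call makes $3P+\lceil\hat v/s^2\rceil$ pulls, which gives the count in (b).

Let $E$ be the event that $E_0$ occurs, $|D|\le L$, and an independent coin with failure probability $e^{-L}$ succeeds. Its complement satisfies $e^{-L}\le\mathbb P(\bar E)\le3e^{-L}$. Since $\mathbb E[D\mathbb 1_{E_0}]=0$,
$$|\mathbb E[D\mathbb 1_E]|\le12ne^{-L^2/3}\le e^{-L}.$$
Set $\eta=D$ on $E$, and $\eta=-\mathbb E[D\mathbb 1_E]/\mathbb P(\bar E)\in[-1,1]$ otherwise. This proves (b). Moreover, $\mathbb E\eta=0$ and $\mathbb P(|\eta|>u)\le2e^{-u^2/3}$ for all $u\ge0$, the bound being trivial for $u<1$.

For $t\ge0$ and either sign,
$$\mathbb E(\pm\eta-t)_+\le\sqrt{3\pi}\,e^{-t^2/3}\le\frac{8e^{-t^2/128}}{\sqrt{2\pi}}=8\,\mathbb E[g\mathbb 1\{g>t/8\}]\le\mathbb E(16g-t)_+ .$$
Every convex function of $z$ is an affine function plus a nonnegative mixture of the functions $(\pm z-t)_+$ with $t\ge0$. Since $\eta$ and $g$ are centered, (a) follows. ∎

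### A.2 Proof of Lemma 3

Define the *leverage* of arm $j$ as $\|x_j\|_{G^{-1}}^2/s_j^2$. The leverages of the arms in $S$ are at most $1$ and sum to $d$. So an uncovered arm is not in $S$, and adding it more than doubles $\det G$. A removed arm has leverage at most $1/4$, so its removal multiplies $\det G$ by at least $3/4$. Each hit thus multiplies $\det G$ by at least $3/2$.

Let $U$ have rows $u_j^\top/(u_j^\top x_{i_j})$. The denominators are nonzero because the features span $\mathbb R^d$. By the construction of $S_0$, we have $\|Ux_i\|_\infty\le1$ for all $i$, and $U[x_{i_1}\cdots x_{i_d}]$ is triangular with unit diagonal. Since $s_j\le1$, initially $\det(UGU^\top)\ge1$. At all times,
$$\det(UGU^\top)\le\big(\operatorname{tr}(UGU^\top)/d\big)^d\le(144dn^2)^d.$$
So there are at most $CdL$ hits.

Whenever Plan reaches a core that is not good, it returns that core with probability at most $(7/8)^L\le e^{-L/8}$. A union bound over the visited cores completes the proof. ∎

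### A.3 Proof of Lemma 4

Consider a fresh trial on the good core. Let $\xi=\mathrm{fit}_S((s_jg_j)_j)$, so that $\xi\sim\mathcal N(0,G^{-1})$ and $\tilde\theta_a=\hat\theta+a\xi$. Put $f_i=x_i^\top\xi/(\varepsilon\phi_i)$. We first control $f$ and then pass to $F$.

**Covered arms.** A covered arm satisfies
$$\operatorname{var}(f_i)\le\frac1{36h},\qquad f_i^2\le\frac{\|\xi\|_G^2}{36h},\qquad\text{where }\|\xi\|_G^2\sim\chi^2_d.\tag{4}$$
Let $\mathcal B$ be the event that at least $k$ covered arms have $f_i>1/2$. If $h=d$, then $\mathbb P(\mathcal B)\le\mathbb P(\chi_d^2>9d)\le1/9$. Otherwise $K/k=e^{h-1}$, and Markov's inequality gives $\mathbb P(\mathcal B)\le(K/k)e^{-9h/2}\le1/8$.

**Uncovered arms.** Suppose that the trial is not a hit and $\mathcal B$ does not occur. We claim that $f_i\le3$ for every uncovered arm $i$.

Assume instead that $f_i>3$, and let $a$ be the largest perturbation scale with $a\le\sqrt{w_i}$. Either $a=L$ or $2a>\sqrt{w_i}$, and in both cases $a\phi_i\ge w_i/2$. For each arm $j$, define
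$$\psi_j=(x_j^\top\tilde\theta_a-\tau)/\varepsilon-1 .$$
Then $\psi_j\ge a\phi_jf_j-w_j$, with equality if $x_j^\top\hat\theta\le\tau$. In particular, $\psi_i>w_i/2\ge a^2/2$.

Since there is no hit, arm $i$ was not returned. So the oracle returned $2k-1$ covered arms with $\psi_j\ge\psi_i$. By (2), at most $k-1$ of them have $x_j^\top\hat\theta>\tau$. At most $k-1$ of them have $f_j>1/2$. Some returned arm $j$ has neither property. Since $a\le L$, it satisfies
$$\psi_j\le a\phi_j/2-w_j\le\max\{a\sqrt{w_j}/2-w_j,\ -w_j/2\}\le a^2/16 .$$
This contradiction proves the claim.

Let $Z=\max|f_i|$ over uncovered arms, with $Z=0$ if there are none. By the claim and the symmetry of $f$,
$$\mathbb P(Z>3)\le2(1/8+1/8)=1/2 .$$

**Moments.** A centered Gaussian that lies in $[-3,3]$ with probability at least $1/2$ has standard deviation at most $5$. Together with (4), this bounds the standard deviation of every $f_i$ by $5$. So $Z$ and $W=\max_{i\in[K]}|f_i|$ are $5$-Lipschitz functions of $(g_j)$. Gaussian concentration about the median and the mean (Boucheron et al., 2013) gives, for $u,\lambda\ge0$,
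$$\mathbb P(Z>3+5u)\le e^{-u^2/2},\qquad\mathbb Ee^{\lambda W}\le e^{\lambda\mathbb EW+25\lambda^2/2}.$$
In particular, $\mathbb EZ^4\le C$.

If $h=d$, then (4) gives $\mathbb EW^4\le C$. Hence $\mathbb E\|f^2\|_*\le C$ and $\mathbb EW\le C$.

If $h<d$, we use
$$\max_{|V|=k}\frac1k\sum_{i\in V}f_i^4\le Z^4+1+\frac1k\sum_{i\text{ covered}}f_i^4\,\mathbb 1\{|f_i|>1\}.$$
By (4) and Cauchy–Schwarz, the last term has mean at most $C(K/k)e^{-9h}\le C$. Since $\mathbb Ef_1^2\le25$, again $\mathbb E\|f^2\|_*\le C$. Because $\log(2K)\le h+\log n$, we also have
$$\mathbb EW\le\mathbb EZ+\sqrt{2\log(2K)/(36h)}\le C\sqrt L.$$

**Real noise.** The vector $F$ is the same linear function of $(\eta_j)$ as $f$ is of $(g_j)$. Both $\|f^2\|_*$ and $e^{\lambda W}$ are convex in $(g_j)$. Lemma 2(a) therefore gives
$$\mathbb E\|F^2\|_*\le256\,\mathbb E\|f^2\|_*\le C,\qquad \mathbb Ee^{\sqrt L\max_i|F_i|}\le\mathbb Ee^{16\sqrt L\,W}\le e^{CL}.$$
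By Markov's inequality, $\mathbb P(\max_i|F_i|>\gamma L/4)\le e^{CL-\gamma L^{3/2}/4}\le e^{-L}$. ∎

### A.4 Proof of Lemma 5

For each arm at level $r$ of the knockout, let $\zeta$ be the sum of its $r^4$ variables $\eta$, divided by $r^2$. Let $\zeta_0$ be the variable $\eta$ of the final call $\mathrm{Measure}(b^+)$. By Lemma 2(a), given what precedes its calls, each of these variables satisfies $\mathbb E\zeta^2\le256$ and $\mathbb Ee^{\lambda\zeta}\le e^{128\lambda^2}$ for all real $\lambda$. Hence $\mathbb P(|\zeta|>\gamma L/4)\le e^{-L}$.

A stage *succeeds* if its core is good, the event $E$ of every call occurs, and all $|F_i|$ and $|\zeta|$ are at most $\gamma L/4$. Let $\mathcal G_m$ be the event that the first $m-1$ stages succeed, and let $\mathcal G=\mathcal G_{M+1}$. A stage has at most $Cd$ calls. So by Lemmas 2–4, $\mathcal G$ fails with probability at most $CdL^2e^{-L/8}\le1/n$.

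Fix a stage, and mark quantities of the next state by $+$. Define
$$\Psi_i=\Delta_i/\varepsilon+\gamma w_i .$$
Follow the path of the bracket from a minimizer of $\Psi$ in $A$ to the final. Let $\zeta_r$ and $\zeta_r'$ belong to the two arms in the level-$r$ match on this path, and put
$$H=1+\|F^2\|_*+\zeta_0^2+\sum_{r\ge1}\frac{\zeta_r^2+\zeta_r'^2}{r^2}.$$
The arms in each match are determined before its calls. So by Lemma 4, $\mathbb EH\le C$ given the past and a good core. We show that a successful stage satisfies
$$Q^+\le Q/2+CH.\tag{5}$$
We repeatedly use the following consequence of (1) and the AM–GM inequality:
$$|z|\phi_i\le\gamma w_i/4+z^2/\gamma\qquad\text{whenever }|z|\le\gamma L/4.\tag{6}$$

**The model.** On success, $x_i^\top\hat\theta^+-\mu_i=\varepsilon\phi_iF_i$. By (6), (3), and $\varepsilon^+=\varepsilon/2$,
$$\rho_i^+\le\frac\gamma2(1+T+\rho_i)+\frac{2F_i^2}{\gamma},\qquad\text{and so}\qquad\|\rho^+\|_*\le\gamma Q+CH.\tag{7}$$

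**The list.** By (3), $\Psi_i\le2\Delta_i/\varepsilon+\gamma(1+T+\rho_i)$. If $1\in A$, then $\min_{i\in A}\Psi_i\le\gamma Q$. Otherwise, each $i\in A$ has $x_i^\top\hat\theta^+\ge x_1^\top\hat\theta^+$, and hence
$$\Delta_i\le\Delta_i/2+(\varepsilon/2)(\rho_1^++\rho_i^+).$$
This gives $\Delta_i/\varepsilon\le\rho_1^++\rho_i^+$, which we average over the $k$ arms of $A$. In both cases,
$$\min_{i\in A}\Psi_i\le2\|\rho^+\|_*+\gamma Q\le3\gamma Q+CH.$$

**The leader.** The score of arm $i$ at level $r$ is $\mu_1-\varepsilon\Psi_i+s_i\zeta/r^2$. Since $s_i\le\varepsilon\phi_i$, (6) gives $|s_i\zeta|\le\varepsilon(\Psi_i/4+\zeta^2/\gamma)$. Thus, if arm $i$ enters the level-$r$ match along our path and arm $j$ wins it,
$$\Big(1-\frac1{4r^2}\Big)\Psi_j\le\Big(1+\frac1{4r^2}\Big)\Psi_i+\frac{\zeta_r^2+\zeta_r'^2}{\gamma r^2}.$$
Because $\prod_r\frac{4r^2+1}{4r^2-1}\le\exp(\sum_r\frac2{3r^2})<3$, iterating gives $\Psi_{b^+}\le9\gamma Q+CH$.

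**The threshold.** By (6), the output of $\mathrm{Measure}(b^+)$ is within $\varepsilon(\frac54\Psi_{b^+}+CH)$ of $\mu_1$. Every arm has $x_i^\top\hat\theta^+\le\mu_1+\varepsilon^+\rho_i^+$, so $\min_{i\in A}x_i^\top\hat\theta^+\le\mu_1+\varepsilon^+\|\rho^+\|_*$. Therefore
$$T^+\le\tfrac52\Psi_{b^+}+\|\rho^+\|_*+CH.$$
Since $\Delta_{b^+}/\varepsilon^+\le2\Psi_{b^+}$, we obtain
$$Q^+\le\tfrac92\Psi_{b^+}+2\|\rho^+\|_*+CH\le43\gamma Q+CH,$$
which proves (5).

Initially, $Q_1\le5$ and $\max_i\rho_i\le1$. By (5),
$$\mathbb E[Q_{m+1}\mathbb 1_{\mathcal G_{m+1}}]\le\tfrac12\mathbb E[Q_m\mathbb 1_{\mathcal G_m}]+C.$$
Hence $\mathbb E[Q_m\mathbb 1_{\mathcal G}]\le\mathbb E[Q_m\mathbb 1_{\mathcal G_m}]\le C$.

On $\mathcal G$, every stage has $H\le CL^2$, so (5) gives $Q_m\le CL^2$. The first inequality in (7) then gives $\max_i\rho_i^+\le\frac12\max_i\rho_i+CL^2$. Thus $\max_i\rho_i\le CL^2$ in all stages. ∎

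### A.5 Proof of Theorem 6

By rescaling the rewards, it suffices to treat $\sigma=1/2$. If $d<128$ or $K<128d$, then $h_*\le128$. The claim then follows from the lower bound $c\sqrt{dn}$ for $d$-armed Bernoulli bandits with $n\ge d\ge2$ (Auer et al., 2002). So assume $d\ge128$ and $K\ge128d$.

**Parameters.** We choose an integer $r$, a prime $p\in[d/(8r),d/(4r)]$ with $p\ge16$, and an integer $q$ such that
$$16p\le q\le p^2,\qquad q^r\le K,\qquad c\,dh_*\le r^2p\log(q/p)\le C\,dh_*.\tag{8}$$
For $r\le d/128$, such a prime exists by Bertrand's postulate.

If $K\le d^2$, take $r=1$ and $q=\min\{K,p^2\}$. Then $h_*=\log(eK/d)$ and $K/(8d)\le q/p\le8K/d$, so (8) holds.

If $K>d^2$, let $r$ be the largest integer in $[1,d/128]$ with $(d/r)^{2r}\le K$, and take $q=p^2$. Then $r\log(d/r)\le\min\{d,\log K\}\le2h_*$. By maximality, either $r=\lfloor d/128\rfloor$ or $4r\log(d/r)\ge\log K$. Hence $r\log(d/r)\ge ch_*$. Since $r^2p\log p$ is within constant factors of $dr\log(d/r)$, (8) holds.

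**Instances.** Consider the $p^2$ unit vectors
$$p^{-1/2}\big(e^{2\pi\mathrm i(\alpha t^2+\beta t)/p}\big)_{t\in\mathbb Z_p}\in\mathbb C^p\cong\mathbb R^{2p},\qquad\alpha,\beta\in\mathbb Z_p,$$
which form mutually unbiased bases (Wootters and Fields, 1989). Quadratic Gauss sums have modulus $\sqrt p$, so distinct vectors have inner product at most $p^{-1/2}$ in absolute value. Let $v_1,\dots,v_q$ be any $q$ of them.

The arms are the tuples $(i_1,\dots,i_r)\in[q]^r$, with features $(v_{i_1},\dots,v_{i_r},1)$ padded with zeros to length $d$. An instance is a tuple $(j_1,\dots,j_r)\in[q]^r$. Its rewards are Bernoulli with means
$$\frac12+\Delta\sum_{\ell=1}^rv_{i_\ell}^\top v_{j_\ell},\qquad\Delta^2=\frac{c_1p\log(q/p)}{n}.$$
By (8) and $n\ge dh_*$, a small absolute constant $c_1\le1/72$ ensures $r\Delta\le1/4$. So all means lie in $[1/4,3/4]$. Each block $\ell$ with $i_\ell\ne j_\ell$ contributes at least $\Delta/2$ to the gap.

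**Information.** Fix a block $\ell$ and the instance in all other blocks. Let $\mathbb P_j$ be the law of the run when $j_\ell=j$, and let $\mathbb P_0$ be the law when the $\ell$-th term is deleted from the means. Put $n_0=\lceil n/p\rceil\le2n/p\le n/2$. Let $E_j$ be the event that $i_\ell=j$ is played at least $n_0$ times. At most $p$ of these events can occur together, so $\frac1q\sum_j\mathbb P_0(E_j)\le p/q$.

Stop the run at the $n_0$-th play of $i_\ell=j$ or at round $n$, whichever is first. The stopped run determines $E_j$. For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most six times their squared difference. By the chain rule, the divergence of the stopped run under $\mathbb P_j$ from that under $\mathbb P_0$ is at most
$$6\Delta^2(n_0+n/p)\le18c_1\log(q/p).$$
Let $\bar\pi=\frac1q\sum_j\mathbb P_j(E_j)$. Data processing, joint convexity of the binary divergence, and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
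$$\bar\pi\log(q/p)-\log2\le18c_1\log(q/p).$$
Since $q/p\ge16$, we get $\bar\pi\le1/2$.

Outside $E_j$, block $\ell$ is wrong in at least $n/2$ rounds. Summing over blocks, the regret averaged over all instances is at least $rn\Delta/8$. By (8), this is at least $c\sqrt{dh_*n}$. ∎
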